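# A SHORT PROOF OF THE INTERMEDIATE-POINT ESTIMATES FOR SUBGRADIENTS OF DISTANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nam estimated the limiting subdifferential of the distance to a moving set at an *out-of-set* point by subgradients and normals at *intermediate points* between that point and its projections. Their result concerns closed-graph mappings between Banach spaces with nonempty, well-posed projections. In this setting we derive both estimates from the triangle inequality and one passage to the limit, taken along a *level set* of the distance function. The proof uses no auxiliary distance function and quotes no external result. It also removes the closedness assumption on the graphs of the enlargements and shows that, for each subgradient, one projection serves all the intermediate points.

*2020 Mathematics Subject Classification*: 49J52, 49J53.

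*Key words and phrases*: Variational analysis, Distance functions, Limiting subgradients, Intermediate points, Enlargements.

## 1. Introduction

This paper concerns subgradients of the *general distance function*

$$\rho(z,x):=\inf_{\omega\in F(z)}\|x-\omega\| \tag{1.1}$$

associated with a set-valued mapping $F\colon Z\rightrightarrows X$. A constant mapping $F(\cdot)\equiv\Omega$ gives the *standard distance function* $d(x;\Omega)$. At an *out-of-set* point $(\bar z,\bar x)\notin\operatorname{gph}F$, such subgradients are usually described through the *projections*

$$\Pi(x;F(z)):=\big\{\omega\in F(z)\ \big|\ \|x-\omega\|=\rho(z,x)\big\}$$

or through the *enlargements*

$$F_s(z):=\big\{x\in X\ \big|\ \rho(z,x)\le s\big\},\qquad s\ge0; \tag{1.2}$$

see, e.g., [1–3, 6, 7].

Mordukhovich and Nam [8] connected the two descriptions by means of the *intermediate points* $t\bar\omega+(1-t)\bar x$, where $\bar\omega\in\Pi(\bar x;F(\bar z))$ and $0<t\le1$. Their main results culminate in [8, Theorem 3.8]. With $r:=\rho(\bar z,\bar x)$, it states that

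$$\partial\rho(\bar z,\bar x)\subset\bigcup_{\bar\omega\in\Pi(\bar x;F(\bar z))}N\big((\bar z,t\bar\omega+(1-t)\bar x);\operatorname{gph}F_{(1-t)r}\big)\cap(Z^*\times\mathbb B^*), \tag{1.3}$$

provided that $\Pi(\bar x;F(\bar z))\ne\emptyset$, that a well-posedness condition holds, and that both $F$ and $F_{(1-t)r}$ have closed graphs. The companion result [8, Theorem 3.7] has $\partial\rho(\bar z,t\bar\omega+(1-t)\bar x)$ in place of the normal cone and makes no assumption on the enlargement.

The only earlier proof of (1.3) for $t<1$ known to us is the original one. It introduces a second distance function $d(x;F_s(z))$, with $s=(1-t)r$, and relates it to $\rho$ by an identity of Bounkhel and Thibault [2]. Closedness of $\operatorname{gph}F_s$ makes this identity valid on a neighborhood of $(\bar z,\bar x)$. Suitable points of the enlargement are then located by the intermediate value theorem, their limit is identified along a further subsequence, and they are shown to be projections onto the enlargement. Finally, an $\varepsilon$-subgradient estimate resting on results of Bounkhel [1] and of Jourani and Thibault [5] is applied to the second distance function.

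Our observation is that the whole passage through the second distance function can be omitted. The graph of $F_s$ is a sublevel set of $\rho$, so any $\varepsilon$-subgradient of $\rho$ at a point where $\rho=s$ is already an $\varepsilon$-normal to this graph. It therefore suffices to move each approximating point toward its projection until the distance between them is exactly $s$. The resulting sequence proves [8, Theorems 3.7 and 3.8] simultaneously.

The idea of moving subgradients along a projection segment is not ours. It appears in [8, Proposition 3.2], was extended to infimal convolutions by Nam and Cuong [10, Theorem 4.6], and parallels the propagation of subgradients along time-optimal trajectories; cf. [4, Section 4]. The points that we write down explicitly are also those found implicitly in [8]. What we contribute is their direct use on a level set of $\rho$. Everything needed is proved below from the definitions.

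Section 2 recalls those definitions. Section 3 proves the intermediate-point estimates; the full proof of (1.3) consists of Lemma 3.1 and Theorem 3.3. Section 4 gives two brief applications.

All spaces are real Banach spaces, and products carry the sum norm. We write $\mathbb B^*$ and $S^*$ for the closed unit ball and the unit sphere of $X^*$, and we put $C^*:=Z^*\times S^*$, $\Omega_s:=\{x\mid d(x;\Omega)\le s\}$, and $\inf\emptyset:=\infty$.

## 2. Preliminaries

We use the same constructions as [6, 8]. Let $E$ be a Banach space, and let $f\colon E\to(-\infty,\infty]$ be finite at $p$. For $\varepsilon\ge0$, the *$\varepsilon$-subdifferential* of $f$ at $p$ is

$$\widehat\partial_\varepsilon f(p):=\Big\{p^*\in E^*\ \Big|\ \liminf_{h\to0}\frac{f(p+h)-f(p)-\langle p^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}. \tag{2.1}$$

Its elements for $\varepsilon=0$ are the *Fréchet subgradients*. We call $p^*$ a *proximal subgradient* if there is $\eta>0$ with

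$$\langle p^*,h\rangle\le f(p+h)-f(p)+\eta\|h\|^2\quad\text{for all small }h,$$

and a *Dini-Hadamard subgradient* if

$$\langle p^*,h\rangle\le\liminf_{h'\to h,\ \lambda\downarrow0}\frac{f(p+\lambda h')-f(p)}{\lambda}\quad\text{for all }h\in E.$$

Each of these definitions is a lower bound on the increment $h\mapsto f(p+h)-f(p)$. It thus remains satisfied when the increment is replaced by a larger one.

The *limiting subdifferential* $\partial f(p)$ consists of the weak$^*$ limits of sequences

$$p_k^*\in\widehat\partial_{\varepsilon_k}f(p_k)\quad\text{with}\quad\varepsilon_k\downarrow0,\quad p_k\to p,\quad f(p_k)\to f(p). \tag{2.2}$$

The *singular subdifferential* $\partial^\infty f(p)$ consists of the weak$^*$ limits of sequences $\lambda_kp_k^*$, where $\lambda_k\downarrow0$ and (2.2) holds.

Given any set $\Theta\subset E$, let $\delta(\cdot;\Theta)$ equal $0$ on $\Theta$ and $\infty$ elsewhere. The set of *$\varepsilon$-normals* $\widehat N_\varepsilon(p;\Theta)$, the *Fréchet* and *proximal normal cones*, and the *limiting normal cone* $N(p;\Theta)$ at $p\in\Theta$ are the corresponding subdifferentials of $\delta(\cdot;\Theta)$.

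For $G\colon Z\rightrightarrows X$ and $(z,x)\in\operatorname{gph}G$, the *mixed coderivative* value $D_M^*G(z,x)(0)$ is the set of $z^*$ for which there are $\varepsilon_k\downarrow0$, points $(z_k,x_k)\to(z,x)$ of $\operatorname{gph}G$, and $(z_k^*,x_k^*)\in\widehat N_{\varepsilon_k}((z_k,x_k);\operatorname{gph}G)$ with $z_k^*\xrightarrow{w^*}z^*$ and $\|x_k^*\|\to0$.

Finally, the *well-posedness* condition of [8, Theorem 3.7] at $(\bar z,\bar x)$ reads as follows.

**(WP)** If $\varepsilon_k\downarrow0$, $(z_k,x_k)\to(\bar z,\bar x)$, $\rho(z_k,x_k)\to\rho(\bar z,\bar x)$, and $\widehat\partial_{\varepsilon_k}\rho(z_k,x_k)\ne\emptyset$, then some sequence $\omega_k\in\Pi(x_k;F(z_k))$ has a convergent subsequence.

## 3. Upper Estimates for Subgradients via Intermediate Points

We begin with the only auxiliary statement of the paper.

**Lemma 3.1. (Increments along a projection segment).** *Let $F\colon Z\rightrightarrows X$ be arbitrary, let $\omega\in\Pi(x;F(z))$, let $y$ lie on the segment $[\omega,x]$, and put $s:=\|y-\omega\|$. Then $\rho(z,y)=s$, and for all $(u,v)\in Z\times X$ one has*

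$$\begin{aligned}\rho(z+u,x+v)-\rho(z,x)&\le\rho(z+u,y+v)-s\\&\le\delta\big((z+u,y+v);\operatorname{gph}F_s\big).\end{aligned} \tag{3.1}$$

*Consequently, for every $\varepsilon\ge0$,*

$$\widehat\partial_\varepsilon\rho(z,x)\subset\widehat\partial_\varepsilon\rho(z,y)\subset\widehat N_\varepsilon\big((z,y);\operatorname{gph}F_s\big). \tag{3.2}$$

*Moreover, each $(z^*,x^*)\in\widehat\partial_\varepsilon\rho(z,x)$ satisfies*

$$\|x^*\|\le1+\varepsilon\quad\text{and}\quad\langle x^*,x-\omega\rangle\ge(1-\varepsilon)\|x-\omega\|. \tag{3.3}$$

*Proof.* Since $\rho(z,x)-s=\|x-y\|$, the first inequality in (3.1) is the triangle inequality for the distance to $F(z+u)$. The second is the definition of $F_s$. Taking $(u,v)=(0,0)$ gives $\rho(z,y)\ge s$, while $\omega\in F(z)$ gives $\rho(z,y)\le s$. Thus (3.1) compares the increments that define the three sets in (3.2), and (3.2) follows.

Restricting (2.1) to the ray through $(0,v)$, we get

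$$\langle x^*,v\rangle\le\liminf_{\lambda\downarrow0}\frac{\rho(z,x+\lambda v)-\rho(z,x)}{\lambda}+\varepsilon\|v\|,\qquad v\in X. \tag{3.4}$$

The quotient never exceeds $\|v\|$, and it equals $-\|v\|$ when $v=\omega-x$ and $\lambda\le1$. This yields (3.3). ∎

The lemma immediately recovers [8, Theorem 3.3] and its corollary on normals.

**Theorem 3.2. (Fréchet, proximal, and Dini-Hadamard subgradients).** *Let $F\colon Z\rightrightarrows X$, let $(\bar z,\bar x)\notin\operatorname{gph}F$, and let $\partial^\bullet$ be the Fréchet, proximal, or Dini-Hadamard subdifferential. Then for all $\bar\omega\in\Pi(\bar x;F(\bar z))$ and $t\in(0,1]$,*

$$\partial^\bullet\rho(\bar z,\bar x)\subset\partial^\bullet\rho(\bar z,t\bar\omega+(1-t)\bar x)\cap C^*.$$

*In the first two cases the right-hand side lies in the corresponding normal cone to $\operatorname{gph}F_{(1-t)\rho(\bar z,\bar x)}$ at $(\bar z,t\bar\omega+(1-t)\bar x)$.*

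*Proof.* The inclusions among subdifferentials and normal cones follow from (3.1). Subgradients of all three kinds satisfy (3.4), and hence (3.3), with $\varepsilon=0$. As $\bar x\ne\bar\omega$, this gives $\|x^*\|=1$. ∎

Now we come to the main result.

**Theorem 3.3. (Limiting subgradients via subgradients and normals at intermediate points).** *Let $F\colon Z\rightrightarrows X$ be a closed-graph mapping between Banach spaces, let $(\bar z,\bar x)\notin\operatorname{gph}F$ with $\Pi(\bar x;F(\bar z))\ne\emptyset$, and assume* (WP). *Put $r:=\rho(\bar z,\bar x)$ and $x_{t,\bar\omega}:=t\bar\omega+(1-t)\bar x$. Then*

$$\partial\rho(\bar z,\bar x)\subset\bigcup_{\bar\omega\in\Pi(\bar x;F(\bar z))}\ \bigcap_{0<t\le1}\Big[\partial\rho(\bar z,x_{t,\bar\omega})\cap N\big((\bar z,x_{t,\bar\omega});\operatorname{gph}F_{(1-t)r}\big)\cap C^*\Big]. \tag{3.5}$$

*In particular, if these assumptions hold for $F(\cdot)\equiv\Omega$, then*

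$$\partial d(\bar x;\Omega)\subset\bigcup_{\bar\omega\in\Pi(\bar x;\Omega)}\ \bigcap_{0<t\le1}\Big[\partial d(x_{t,\bar\omega};\Omega)\cap N\big(x_{t,\bar\omega};\Omega_{(1-t)r}\big)\cap S^*\Big]. \tag{3.6}$$

*Proof.* Note that $0<r<\infty$. Let $(z^*,x^*)\in\partial\rho(\bar z,\bar x)$ be the weak$^*$ limit of

$$(z_k^*,x_k^*)\in\widehat\partial_{\varepsilon_k}\rho(z_k,x_k),\quad\varepsilon_k\downarrow0,\quad(z_k,x_k)\to(\bar z,\bar x),\quad r_k:=\rho(z_k,x_k)\to r. \tag{3.7}$$

By (WP), after passing to a subsequence, there are $\omega_k\in\Pi(x_k;F(z_k))$ converging to some $\bar\omega$. Since $\operatorname{gph}F$ is closed and $\|x_k-\omega_k\|=r_k\to r$, we have $\bar\omega\in\Pi(\bar x;F(\bar z))$.

Fix any $t\in(0,1]$ and put $s:=(1-t)r$. For large $k$ we have $r_k>s$, so the point

$$y_k:=\omega_k+\frac{s}{r_k}(x_k-\omega_k)$$

lies on $[\omega_k,x_k]$ at distance $s$ from $\omega_k$. Clearly $y_k\to x_{t,\bar\omega}$. Lemma 3.1 gives $\rho(z_k,y_k)=s=\rho(\bar z,x_{t,\bar\omega})$ and

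$$(z_k^*,x_k^*)\in\widehat\partial_{\varepsilon_k}\rho(z_k,y_k)\subset\widehat N_{\varepsilon_k}\big((z_k,y_k);\operatorname{gph}F_s\big). \tag{3.8}$$

By definition (2.2), the limit $(z^*,x^*)$ belongs to both $\partial\rho(\bar z,x_{t,\bar\omega})$ and $N((\bar z,x_{t,\bar\omega});\operatorname{gph}F_s)$.

By (3.3), we have $\|x_k^*\|\le1+\varepsilon_k$ and $\langle x_k^*,x_k-\omega_k\rangle\ge(1-\varepsilon_k)r_k$. Since $x_k-\omega_k$ converges in norm, it follows that $\|x^*\|\le1$ and $\langle x^*,\bar x-\bar\omega\rangle\ge r$. Hence $\|x^*\|=1$, which proves (3.5). Taking $Z=\{0\}$ gives (3.6). ∎

The mapping denoted by $F_{t,\bar\omega}$ in [8] is the enlargement of radius $\rho(\bar z,x_{t,\bar\omega})=(1-t)r$. Fixing $t$ in (3.5) therefore gives [8, Theorems 3.7 and 3.8] in full.

Inclusion (3.5) is stronger in three respects. The projection does not depend on $t$. The dual ball is replaced by the sphere, a refinement that for fixed sets is implicit in [9, Theorem 3.2]. Lastly, $\operatorname{gph}F_{(1-t)r}$ need not be closed. The next example shows that the remaining assumptions do not imply this closedness, even locally.

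**Example 3.4. (Nonclosed enlargements under well-posedness).** There are $F\colon\mathbb R\rightrightarrows\ell^2$ and $(\bar z,\bar x)$ satisfying the assumptions of Theorem 3.3 such that, for every $t\in(0,1)$, the set $\operatorname{gph}F_{(1-t)r}$ fails to be locally closed at $(\bar z,x_{t,\bar\omega})$.

*Proof.* Let $\{e_n\}$ be the standard basis of $\ell^2$, and let $z_{mn}:=2^{-m}(1+2^{-n})$ for integers $m,n\ge1$. Define

$$F(0):=\{0\},\qquad F(z_{mn}):=\{e_n/m\},\qquad F(z):=\emptyset\ \text{ otherwise}.$$

For fixed $m$, the vectors $e_n/m$ are at mutual distance $\sqrt2/m$. Hence $m\to\infty$ along any convergent sequence of distinct points of the graph, and the limit is $(0,0)$. Thus $\operatorname{gph}F$ is closed. Take $(\bar z,\bar x):=(0,e_1)$, so that $r=1$ and $\bar\omega=0$. Condition (WP) holds because the nonempty values of $F$ are singletons tending to $0$ as $z\to0$.

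Let $s:=1-t$ and $m>1/s$. The points $(z_{mn},(s-1/m)e_1)$ belong to $\operatorname{gph}F_s$. Their limit $(2^{-m},(s-1/m)e_1)$ as $n\to\infty$ does not, since $F(2^{-m})=\emptyset$. These limits tend to $(0,se_1)=(\bar z,x_{t,\bar\omega})$ as $m\to\infty$. ∎

## 4. Some Applications

The same points $y_k$ give the singular subgradient estimate of [8, Theorem 5.3], without the Asplund property of the spaces and the closedness of the enlargements assumed there.

**Corollary 4.1. (Singular subgradients in Banach spaces).** *Under the assumptions of Theorem 3.3,*

$$\partial^\infty\rho(\bar z,\bar x)\subset\bigcup_{\bar\omega\in\Pi(\bar x;F(\bar z))}\ \bigcap_{0<t\le1}\Big[D_M^*F_{(1-t)r}(\bar z,x_{t,\bar\omega})(0)\times\{0\}\Big].$$

*Proof.* Let $\lambda_k(z_k^*,x_k^*)\xrightarrow{w^*}(z^*,x^*)$, where $\lambda_k\downarrow0$ and (3.7) holds. The construction of $\bar\omega$ and $y_k$ leading to (3.8) did not use convergence of the subgradients. Multiplying by $\lambda_k$, we obtain

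$$\lambda_k(z_k^*,x_k^*)\in\widehat N_{\lambda_k\varepsilon_k}\big((z_k,y_k);\operatorname{gph}F_{(1-t)r}\big),\qquad\|\lambda_kx_k^*\|\le\lambda_k(1+\varepsilon_k)\to0.$$

Thus $x^*=0$ and $z^*\in D_M^*F_{(1-t)r}(\bar z,x_{t,\bar\omega})(0)$. ∎

Because one projection serves all $t$, the subgradient estimate becomes an equality in finite dimensions.

**Corollary 4.2. (Exact formula in finite dimensions).** *Let $Z$ and $X$ be finite-dimensional, let $F\colon Z\rightrightarrows X$ have closed graph, and let $\bar x\notin F(\bar z)\ne\emptyset$. Then*

$$\partial\rho(\bar z,\bar x)=\bigcup_{\bar\omega\in\Pi(\bar x;F(\bar z))}\ \bigcap_{0<t\le1}\partial\rho(\bar z,x_{t,\bar\omega}).$$

*Proof.* Projections onto nonempty closed sets exist, and those in (WP) form a bounded sequence. Hence Theorem 3.3 applies and gives "$\subset$".

Conversely, suppose that $p^*\in\partial\rho(\bar z,x_{t,\bar\omega})$ for some projection $\bar\omega$ and all $t\in(0,1]$. Put $q_k:=(\bar z,x_{1/k,\bar\omega})$. By (2.2) and finite dimensionality, there are $p_k$ and $p_k^*\in\widehat\partial_{1/k}\rho(p_k)$ with

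$$\|p_k-q_k\|+|\rho(p_k)-\rho(q_k)|+\|p_k^*-p^*\|\le1/k.$$

Since $q_k\to(\bar z,\bar x)$ and $\rho(q_k)=(1-1/k)r\to r$, we conclude that $p^*\in\partial\rho(\bar z,\bar x)$. ∎
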